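# Optimal Stepsize Control for Natural Policy Gradient Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The selection of step sizes for a policy gradient method can be cast as a decision process of its own, a meta-MDP, and delegated to a reinforcement learning agent. In this paper we determine how hard this process is to solve. We consider natural policy gradient with Monte Carlo estimates on a known, acyclic, two-action tabular MDP, started from the uniform policy. Such a task is solved by backward induction, yet approximating the value of its meta-MDP is PSPACE-complete. For horizon $H$ and any fixed $\delta>0$, it is PSPACE-hard to tell whether $H^{\delta}$ updates suffice or $H^{1-\delta}$ are necessary. This gap is essentially the largest possible, since a fixed schedule needs only $H$ updates. With exact gradients the same gap is NP-hard. The proof turns a training run into an interactive proof, where the step size is the prover and the gradient noise supplies the challenges. It also shows that feedback can be faster than every fixed schedule by a factor $H^{1-2\delta}$, and that good controllers need not have polynomial size unless PSPACE = MA. Finally, if one-way functions exist, step sizes cannot always be meta-learned efficiently, even across contexts whose returns are almost identical.

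## 1 Introduction

Policy gradient methods are a standard tool of Reinforcement Learning (RL), and their speed depends heavily on the step size. Sabbioni, Corda and Restelli [1] proposed to learn it. In their *meta-MDP*, an agent observes the policy parameters, an estimate of the natural gradient and the context of the task. It then chooses a step size and is paid the resulting gain in return. They argue that this agent should plan ahead, train it with Fitted Q-Iteration, and motivate its transfer to new tasks through the Lipschitz continuity of the return in the context.

The proposal raises a basic question: is the meta-MDP a problem that one can hope to solve? Its state space is continuous, but its action is a single number and its dynamics are very special. On a tabular task, moreover, natural policy gradient converges to a global optimum [2], so only the speed is at stake.

Our main contribution is to settle the complexity of this problem (Section 4). Even on a single known tabular task, the meta-MDP is PSPACE-complete to approximate. It is therefore as hard as finite-horizon planning in arbitrary succinctly described MDPs with exponentially many states. We obtain this from a construction in which step sizes write messages and sampling noise answers them (Section 5). We then derive consequences for three ingredients of the meta-learning approach: feedback, function approximation and transfer across contexts (Section 6). All proofs are in Appendix A.

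## 2 Related work

Choosing hyperparameters during a run is studied under the name of Dynamic Algorithm Configuration, and is usually attacked by a reduction *to* RL [3]. For policy gradients, the alternatives to [1] include one-step selection [4] and meta-gradients [5]. Our reduction goes in the opposite direction, from general planning to step-size control.

Much of the theory of learned step sizes concerns the number of training tasks [6,7]. Two negative results are closest to ours. Sharma [8] proves that empirical risk minimization for learning rates, over a sample of specially designed objectives, is NP-hard even up to an additive constant. Agarwal, Goel and Zhang [9] build smooth nonconvex functions on which gradient descent succeeds only if the schedule matches a hidden passcode. We share with [9] the image of a lock. Here, however, there is one fully known objective, it is the return of a tabular MDP, and the controller acts in closed loop. For natural policy gradient, iteration lower bounds are known with constant steps [10] and with arbitrary steps [11]. They do not concern the difficulty of finding good steps. Our corridor is a variant of the slow chain of [11].

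Predicting the trajectory of a *fixed* algorithm is PSPACE-hard for the simplex method on MDPs [12] and for online gradient descent [13], and finding a shortest sequence of simplex pivots is NP-hard [14]. The link between PSPACE and decisions under uncertainty is due to Papadimitriou [15]; see [16] for succinct planning and [17] for the use of proof systems in hardness of approximation. Deriving hardness of learning from signatures is an idea of Angluin and Kharitonov [18]. Our contribution is to realize such games inside an unmodified policy gradient method, soundly against all nonnegative real step sizes.

## 3 Preliminaries

*Tasks.* A task is a finite acyclic MDP with state set $\mathcal S$, actions $\{0,1\}$, rational transition probabilities, rational rewards in $[-1,1]$ and no discounting. Transition probabilities may sum to less than one, in which case the missing mass ends the episode. The horizon $H$ is the length of the longest trajectory. The initial state is uniform on $\mathcal S$.

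The policy is $\pi_\theta(1|s)=\sigma(\theta_s)$, where $\sigma(z)=1/(1+e^{-z})$. We write $V$ and $Q$ for its value functions and $j(\theta)$ for its expected return.

*Natural gradient.* Let $d(s)>0$ be the probability of visiting $s$. The Fisher matrix is diagonal with entries $d(s)\sigma'(\theta_s)$, and $\partial_s j=d(s)\sigma'(\theta_s)(Q(s,1)-Q(s,0))$. Hence the natural gradient [19] is
$$g_s(\theta)=Q(s,1)-Q(s,0).$$
We use the Monte Carlo estimator customary in this setting [11]. A *batch* consists of $N$ independent rollouts from every state-action pair, and $\hat g_s$ is the difference of the two average returns at $s$. With *exact gradients*, $\hat g=g$.

*Interactive proofs.* We need the following form of IP = PSPACE.

**Fact 3.1** ([20,21]). *For a quantified Boolean formula $\Phi$ of length at most $\lambda$, with $\lambda$ large enough, there is a protocol with $r\le\mathrm{poly}(\lambda)$ rounds and a polynomial-time acceptance test. Each round consists of a prover message of fixed polynomial length, followed by a challenge in $\{0,1\}^\lambda$.*

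1. *If $\Phi$ is true, some prover is accepted for every sequence of challenges.*
2. *If $\Phi$ is false, each partial transcript ending with a prover message has a set of at most $d\le\mathrm{poly}(\lambda)$ exceptional challenges, and every accepted transcript uses an exceptional challenge in some round.*

This is Shen's protocol over the field with $2^\lambda$ elements, which can be constructed in polynomial time [22]. The exceptional challenges are the points where a wrong polynomial of degree at most $d$ agrees with the correct one.

## 4 Complexity of the Meta-MDP

We specialize the meta-MDP of [1] to one known task and an undiscounted meta-reward.

**Definition 4.1.** An *instance* is a task together with a batch size $N$, written in unary. Training starts at $\theta_0=0$. At time $t$, a batch is drawn under $\pi_{\theta_t}$. A *meta-policy* sees this batch and the whole past, and chooses $h_t\ge0$. Then
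$$\theta_{t+1}=\theta_t+\eta_t\hat g_t .$$
In the *plain* update $\eta_t=h_t$. In the *normalized* update of [1], $\eta_t=h_t/\|\hat g_t\|_2$, with $\eta_t=0$ if $\hat g_t=0$.

The meta-rewards $j(\theta_{t+1})-j(\theta_t)$ telescope, so with $T$ updates the goal is to maximize $\mathbb E\,j(\theta_T)$. Fix $\delta\in(0,1/4)$. We call an instance

- *fast* if some meta-policy, with all steps at most $H^{16}$, has $\mathbb E\,j(\theta_t)\ge1-\delta$ for some $t\le H^\delta$;
- *slow* if every meta-policy, with no bound on its steps, has $\mathbb E\,j(\theta_t)\le\delta$ for all $t\le H^{1-\delta}$.

**Theorem 4.2.** *The following hold for both updates.*

1. *Distinguishing fast from slow instances is PSPACE-hard, even when $|\sup_\theta j(\theta)-1|\le\delta$ in both cases.*
2. *With exact gradients, the same problem is NP-hard.*
3. *Given an instance and $T,h_{\max},k$ in unary, the optimal value of $\mathbb E\,j(\theta_T)$ over meta-policies with steps in $[0,h_{\max}]$ can be computed within $1/k$ in polynomial space.*

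In particular, the least number of updates needed to learn a task is PSPACE-hard to approximate within a factor $H^{1-2\delta}$. The next statement, which is the usual analysis of approximate policy iteration, shows that a factor $H$ requires no tuning.

**Proposition 4.3.** *Let $\eta_t=\Gamma^{t+1}$ with $\Gamma\ge2$, and suppose $\|\hat g_t-g(\theta_t)\|_\infty\le\Delta$ for $t<H$. Then $j(\theta_H)\ge\sup_\theta j(\theta)-O\big(H^2(\Delta+H/\Gamma)\big)$.*

In our hard instances, $\Delta=O(H^{-6})$ with high probability.

## 5 A Lock Operated by Step Sizes

The input of the construction is a CNF formula $\varphi$ on variables $x_1,\dots,x_n$, with $r\ge0$ disjoint intervals $I_1<\dots<I_r$ of $\lambda$ indices each, called *blocks*. The blocks will hold the challenges.

The cumulative step size will act as a position on a line that carries a narrow window for each literal. Leaving a window with a long step asserts its literal. The windows of $x_i$ and $\neg x_i$ are so close that only one of the two can be asserted. Further windows expose the estimator to a lottery, whose noise decides which variables of a block may be set to 1. If all clauses end up satisfied, a long corridor is learned in one update. Otherwise it is learned only a few states at a time.

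*Parameters.* Fix an integer $c\ge1$. Let $M\ge10(n+r+\#\text{clauses}+3)$ be an integer that is large enough in terms of $c$. Put
$$\beta=M^{-2},\quad w=\kappa=M^{-4},\quad m=M^7,\quad T=M^c,\quad L=M^{c+8},$$
$$\varepsilon=L^{-4},\quad \xi=L^{-6},\quad \nu=L^{-7},\quad N=\nu^{-2},\quad \alpha=\frac{\kappa\varepsilon}{4M},\quad \chi=\frac1{ML}.$$

List the variables in order, insert one extra item just before each block, and append a final item. Number the items from 1. If $x_i$ has number $a$, the literal $x_i$ has *centre* $a$ and the literal $\neg x_i$ has centre $a+5w$. The centre $b_k$ of block $k$ is the number of its extra item. The final centre is $a_*=n+r+1$. All centres lie in $[1,M/2]$. Rewards not mentioned below are zero.

*Source.* There are states $o_1,\dots,o_m$. Both actions lead from $o_i$ to $o_{i+1}$, and the episode ends after $o_m$. Action 0 pays $-\kappa/m$. Thus
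$$g_{o_i}=\kappa/m,\qquad V(o_1)=-\kappa f,\qquad f:=\frac1m\sum_i\sigma(-\theta_{o_i}).$$

*Gates.* For every centre $a$ and each threshold $z=a\pm w$ there is a state $G(z)$. Action 0 ends the episode. Action 1 pays $\kappa\varepsilon/z$ and moves to $o_1$. Thus
$$g_{G(z)}=\kappa(\varepsilon/z-f),\qquad V(G(z))=\sigma(\theta_{G(z)})\,g_{G(z)}.\tag{1}$$
The *pulse* of $a$ is
$$W_a:=\frac a{\kappa\varepsilon}\big[V(G(a-w))-V(G(a+w))\big].$$
We write $W_\ell$ for the pulse of a literal $\ell$, and $W_*$ for that of $a_*$.

*Lotteries.* Two lottery states pay $+1$ and $-1$ respectively, under both actions, and end the episode. Each block $k$ has two more states.

- $D_k$ is a copy of $G(b_k+w)$, except that action 0 moves to a uniformly random lottery state. It obeys (1), and we count it as a gate.
- At $E_k$, action 1 pays $\kappa\varepsilon/(2(b_k-w))$ and moves to $o_1$ or $D_k$ with probability $1/2$ each. Action 0 moves to $G(b_k+w)$ with probability $1/2$.

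Hence
$$2g_{E_k}=\kappa\Big(\frac{\varepsilon}{b_k-w}-f\Big)+V(D_k)-V(G(b_k+w)).\tag{2}$$

*Registers.* A register is a state $R$ with a set $C_R$ of literals. There is one for each clause of $\varphi$. For each $i\in I_k$ there is also a *coin* register $R_i$, with $C_{R_i}=\{\neg x_i\}$. At a register:

- action 1 pays $\beta\nu$;
- for each $\ell\in C_R$ with centre $a$, action 0 moves to $G(a-w)$ and action 1 to $G(a+w)$, with probability $\nu a/(\kappa\varepsilon)$;
- action 1 moves to $G(a_*-w)$ and action 0 to $G(a_*+w)$, with probability $\alpha a_*/(\kappa\varepsilon)$;
- at a coin of block $k$, both actions also move to $E_k$ with probability $1/2$.

These probabilities sum to less than one, and
$$g_R=\beta\nu-\nu\sum_{\ell\in C_R}W_\ell+\alpha W_* .\tag{3}$$

*Corridor.* Let $e_s$ be the unit mass at $s$. Define sub-probability vectors $P^\pm$ by
$$2M\,P^+=e_{o_1}+\frac{\alpha a_*}{4\kappa\varepsilon}e_{G(a_*-w)}+\sum_R\mathcal P(\cdot|R,0),\qquad 2M\,P^-=\frac{\alpha a_*}{4\kappa\varepsilon}e_{G(a_*+w)}+\sum_Re_R,$$
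where $\mathcal P$ is the transition kernel. Since $V(R)-Q(R,0)=\sigma(\theta_R)g_R$,
$$Y:=2M(P^+-P^-)V=-\kappa f+\tfrac14\alpha W_*-\sum_R\sigma(\theta_R)g_R.\tag{4}$$

The corridor has states $u_0,\dots,u_L$. At $u_0$, both actions pay 1 and move according to $P^-$. For $k\ge1$, action 0 at $u_k$ moves according to $P^-$. Action 1 pays $-\xi$ and moves according to $(1-\chi)e_{u_{k-1}}+\chi P^+$. With $y_k:=V(u_k)-P^-V$, we obtain
$$y_0=1,\qquad g_{u_k}=(1-\chi)y_{k-1}+\frac{\chi Y}{2M}-\xi,\qquad y_k=\sigma(\theta_{u_k})g_{u_k}.\tag{5}$$

The task is acyclic, has $L+O(m)$ states and horizon $L\le H\le2L$, and is built in time polynomial in $M$. All returns lie in $[-3,3]$. Lottery payments have mean zero, and the other rewards collected outside the corridor total at most $2\kappa$ in absolute value. Therefore
$$j(\theta)=\frac1L\sum_{k=1}^L\prod_{i=1}^k\sigma(\theta_{u_i})+O(1/M).\tag{6}$$

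*Positions and firing.* Let $S_t=\sum_{t'<t}\eta_{t'}$ and $B_t=\sum_{t'<t}\eta_{t'}f_{t'}$. Time $t$ is *early* if $S_t\le m/(2\kappa)$, *running* if $S_t\ge2mM/\kappa$, and *waiting* otherwise. Let $B$ be the value of $B_t$ at the first running time, and let $K=B/\varepsilon$.

A running time has *position* $p_t=S_t/K$. It is *in the window* of a centre $a$ if $|p_t-a|\le2w$. It *fires* $a$ if, in addition, $\eta_t\ge10wK$. Each centre is fired at most once.

A run of $T$ updates defines a *decoded assignment*: $x_i=0$ if some time is in the window of $\neg x_i$, and $x_i=1$ otherwise. Finally, $\zeta_R(t)$ denotes the contribution of lottery payments to $\hat g_R$ at time $t$. It vanishes unless $R$ is a coin.

> **Algorithm 1: steering along an assignment**
>
> 1. Take $\eta_0=L^4$. Time 1 is then running, with $K=L^8/2$ and $p_1=2\varepsilon$.
> 2. Process the items in order, with one update each:
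>    - for a variable, choose its value and move to the centre of its true literal;
>    - for block $k$, move to $b_k$, and from the batch drawn there record $A_k=\{i\in I_k:\hat g_{R_i}\le-\nu/20\}$;
>    - for the final item, move to $a_*$.
> 3. Take one step with $\eta=L^{15}$.

Under the normalized update one uses $h_t=\eta_t\|\hat g_t\|_2\le L^{16}$. This is legitimate because $\hat g_{o_m}=\kappa/m\neq0$. It suffices to hit each centre within $w/2$, so the steps can be rounded.

**Theorem 5.1.** *For every meta-policy there is an event $\mathcal G$, of probability at least $1-2^{-M}$, with the following properties. With exact gradients, $\mathcal G$ is sure.*

1. *(Completeness.) Suppose Algorithm 1 chooses an assignment that satisfies $\varphi$ and has $x_i=0$ for all $k$ and all $i\in I_k\setminus A_k$. Then $j(\theta_{n+r+3})\ge1-O(1/M)$ on $\mathcal G$. With sampled gradients, Algorithm 1 has $\Pr(\mathcal G\text{ and }|A_k|<\lambda/4)\le e^{-\lambda/72}$ for each $k$.*
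2. *(Soundness.) On $\mathcal G$, either $j(\theta_t)=O(1/M)$ for all $t\le T$, or both of the following hold:*
   - *the decoded assignment satisfies $\varphi$;*
   - *whenever $i\in I_k$ and $x_i=1$, some time $\tau_k<T$ fires $b_k$, and $\zeta_{R_i}(\tau_k)<0$.*

A meta-policy can therefore discard a batch that it dislikes, but it cannot assemble a challenge from several batches. It gets at most $T$ attempts per round, which is too few to hit an exceptional challenge.

## 6 Consequences for Meta-Learning

*Feedback.* The first consequence supports the dynamic approach of [1] and needs no complexity assumption.

**Theorem 6.1.** *For the plain update, there are fast instances with arbitrarily large $H$ on which every schedule fixed before training, even with full knowledge of the task, has $\mathbb E\,j(\theta_t)\le\delta$ for all $t\le H^{1-\delta}$.*

*Function approximation.* A *controller* is a randomized Boolean circuit that reads the batches drawn so far and outputs a rational step size. This covers finite-precision tree ensembles and neural networks evaluated on $(\theta_t,\hat g_t)$, including greedy selection over a grid of step sizes as in [1].

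**Theorem 6.2.** *Fix either update. Unless PSPACE = MA, there is no polynomial $P$ such that every fast instance $\mathcal I$ has a controller of size $P(|\mathcal I|)$ with $\mathbb E\,j(\theta_t)\ge1/2$ for some $t\le H^{1-\delta}$.*

This obstacle concerns representation, so it persists with unlimited meta-training.

*Transfer across contexts.* The last result concerns families of tasks for which a small controller does exist.

**Theorem 6.3.** *Fix either update, and assume that one-way functions exist. There is a randomized polynomial-time algorithm that, on input $1^\lambda$, outputs a contextual MDP with contexts $\omega\in\{0,1\}^\lambda$, a batch size, and a polynomial-size expert controller that also reads $\omega$. For large $\lambda$:*

1. *The tasks share their transitions, their rewards are affine in $\omega$, and $|j_\omega(\theta)-j_{\omega'}(\theta)|\le H^{-7}$ for all $\theta,\omega,\omega'$.*
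2. *In every context, the expert reaches expected return at least $1-\delta$ within $H^\delta$ updates.*
3. *Let any polynomial-time learner receive the contextual MDP and watch the expert in contexts of its choice. In a fresh uniformly random context, its expected return after at most $H^{1-\delta}$ updates is at most $\delta$. The expectation includes the generation of the family.*

This is consistent with the Lipschitz bound of [1]. It shows that closeness of returns does not, by itself, make good step sizes efficiently transferable.

## 7 Discussion, Limitations and Future Work

We have shown that controlling one scalar in a policy gradient method can be as hard as any problem in PSPACE, although the underlying task is solved by backward induction. The potential gain from planning and feedback is nearly a factor $H$. Unless PSPACE = BPP, no efficient method can recognize the tasks on which that gain is available. General guarantees for step-size learning therefore need assumptions beyond tabular structure, a known model and smoothness in the context.

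These are worst-case results, with polynomials of high degree, and they do not conflict with the experiments of [1]. The construction uses polynomially large steps and an estimator that can restart from any state-action pair. We do not know the complexity with small steps, or with estimates computed only from on-policy trajectories as in [1]. Another direction is to identify natural classes of tasks whose meta-MDP is tractable.

## References

1. Sabbioni, L., Corda, F., Restelli, M.: Stepsize learning for policy gradient methods in contextual Markov decision processes. arXiv:2306.07741 (2023)
2. Agarwal, A., Kakade, S., Lee, J., Mahajan, G.: On the theory of policy gradient methods: optimality, approximation, and distribution shift. JMLR (2021)
3. Adriaensen, S., et al.: Automated dynamic algorithm configuration. JAIR (2022)
4. Paul, S., Kurin, V., Whiteson, S.: Fast efficient hyperparameter tuning for policy gradient methods. NeurIPS (2019)
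5. Xu, Z., van Hasselt, H., Silver, D.: Meta-gradient reinforcement learning. NeurIPS (2018)
6. Gupta, R., Roughgarden, T.: A PAC approach to application-specific algorithm selection. SIAM J. Comput. (2017)
7. Sharma, D.: Gradient descent with provably tuned learning-rate schedules. arXiv:2512.05084 (2025)
8. Sharma, D.: Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887 (2026)
9. Agarwal, N., Goel, S., Zhang, C.: Acceleration via fractal learning rate schedules. ICML (2021)
10. Barua, A., Khodadadian, S.: Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628 (2026)
11. Johnson, E., Pike-Burke, C., Rebeschini, P.: Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. NeurIPS (2023)
12. Fearnley, J., Savani, R.: The complexity of the simplex method. STOC (2015)
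13. Chatziafratis, V., Roughgarden, T., Wang, J.: On the computational power of online gradient descent. COLT (2019)
14. De Loera, J., Kafer, S., Sanità, L.: Pivot rules for circuit-augmentation algorithms in linear optimization. SIAM J. Optim. (2022)
15. Papadimitriou, C.: Games against nature. JCSS (1985)
16. Littman, M., Goldsmith, J., Mundhenk, M.: The computational complexity of probabilistic planning. JAIR (1998)
17. Condon, A., Feigenbaum, J., Lund, C., Shor, P.: Random debaters and the hardness of approximating stochastic functions. SIAM J. Comput. (1997)
18. Angluin, D., Kharitonov, M.: When won't membership queries help? JCSS (1995)
19. Kakade, S.: A natural policy gradient. NeurIPS (2001)
20. Shamir, A.: IP = PSPACE. JACM (1992)
21. Shen, A.: IP = PSPACE: simplified proof. JACM (1992)
22. Shoup, V.: New algorithms for finding irreducible polynomials over finite fields. Math. Comp. (1990)
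23. Rompel, J.: One-way functions are necessary and sufficient for secure signatures. STOC (1990)

## A Proofs

Throughout, $M$ is large in terms of $c$. We use freely that $L\ge M^9$, that $e^{-M/2}$ is smaller than any fixed power of $1/L$, and that there are at most $M$ registers, each with at most $M$ literals.

### A.1 The noise and the pulses

Let $q_k=\sigma(\theta_{E_k})\sigma(-\theta_{D_k})$. A rollout from a coin of block $k$ reaches a lottery state with probability $q_k/4$. Let $\mathcal G$ be the event that, at all times $t<T$:

- **(N1)** $|\hat g_s-g_s|\le M\nu$ for every state $s$;
- **(N2)** $|\hat g_R-g_R-\zeta_R|\le\kappa M\nu$ for every register $R$;
- **(N3)** $\zeta_R=0$ for every coin of a block with $q_k\le e^{-M}$.

Note that (N1) and (N2) give $|\zeta_R|\le2M\nu$. With exact gradients we set $\zeta=0$, and all three conditions are trivial.

**Lemma A.1.** *Under every meta-policy, $\Pr(\mathcal G)\ge1-2^{-M}$.*

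*Proof.* Condition on the history before a batch. Returns lie in $[-3,3]$. Returns from a register, with lottery payments removed, lie in $[-2\kappa,2\kappa]$ and keep the same mean. Since $N\nu^2=1$, Hoeffding's inequality bounds each failure of (N1) or (N2) by $2e^{-M^2/72}$. Each failure of (N3) has probability at most $Ne^{-M}$. A union bound over times and states concludes. ∎

**Lemma A.2.** *Suppose that (N1) holds at all times before $t$. At time $t$, for every centre $a$:*

1. *If $t$ is early, then $f\ge1/4$, $|W_a|\le M^8$, and $|g_R|=O(\alpha M^8)$ for every register. If $t$ is running, then $f\le e^{-M}$.*
2. *If $t$ is not early, then $-e^{-M/2}\le W_a\le2$. Moreover:*
   - *$W_a\le e^{-M/2}$ if $t$ is waiting or $p_t<a-2w$;*
   - *$W_a\ge1/2$ if $|p_t-a|\le w/2$;*
   - *$W_a\le3w$ if $p_t>a+2w$.*
3. *If $t$ is neither early nor in the window of $b_k$, then $q_k\le e^{-M}$. If $|p_t-b_k|\le w/2$, then $q_k\ge1/2$.*
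4. *If $t$ is running, the steps taken at early times sum to at most $4\varepsilon K$. Together they change each $\theta_R$ by $O(M^{-6})\nu K$.*

*Proof.* **Source.** As $M\nu\le\kappa/(2m)$, each $\theta_{o_i}$ lies between $\kappa S_t/(2m)$ and $2\kappa S_t/m$. It is thus at most 1 at early times and at least $M$ at running times, which gives both bounds on $f$.

Let $S^e$ be the sum of the steps taken at early times, including the last such step. If $t$ is not early, then
$$B_t\ge S^e/4\ge m/(8\kappa).\tag{7}$$
The same bounds hold for $B$.

**Gates.** By (1) and (N1), a gate with threshold $z\in[1/2,M]$ has parameter
$$\theta=\kappa(\varepsilon S_t/z-B_t)\pm M\nu S_t,\tag{8}$$
where $\pm$ denotes an error of at most the stated size. In particular, $|\theta+\kappa B_t|\le3\kappa\varepsilon S_t$.

At an early time, the action probabilities of any two gates therefore differ by at most $\varepsilon m$. By (1), their values differ by at most $2\kappa\varepsilon m$. Hence $|W_a|\le M^8$, and (3) with $M\nu\le\alpha$ gives the rest of item 1.

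For item 4, inequality (7) gives $S^e\le4B=4\varepsilon K$. The change in $\theta_R$ is then $O(\alpha M^8\varepsilon K)=O(M^3L^{-8}K)=O(M^{-6})\nu K$.

Call a gate *closed* if $\theta\le-2M$ and *open* if $\theta\ge2M$. At a waiting time, (7) and (8) give $\theta\le6\varepsilon mM-m/8$, so all gates are closed. At a running time, $0\le B_t-B\le e^{-M}S_t$, and (8) becomes
$$\frac{\theta}{\kappa B}=p_t\Big(\frac1z\pm\frac{2M\nu}{\kappa\varepsilon}\Big)-1,\qquad \frac{2M\nu}{\kappa\varepsilon}\le M^{-20}.\tag{9}$$
This ratio is at most $-w/(4M)$ if $p_t\le z-w/2$, and at least $w/(4M)$ if $p_t\ge z+w/2$. Since $\kappa Bw/(4M)\ge M^2/32$, the gate is closed in the first case and open in the second.

**Pulses.** At a waiting time all gates are closed, so $|W_a|\le e^{-M/2}$. At a running time,
$$W_a=\frac a{a-w}\,\sigma(\theta_{G(a-w)})-\frac a{a+w}\,\sigma(\theta_{G(a+w)})\pm\frac{M}{\varepsilon}e^{-M}.$$
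The gate $G(a+w)$ is closed if $p_t\le a+w/2$. The gate $G(a-w)$ is open if $p_t\ge a-w/2$. Both are closed before the window, and both are open after it. Together with $2aw/(a^2-w^2)\le 2.5w$, these facts prove item 2.

**Lotteries.** If $p_t>b_k+2w$, then $D_k$ is open and $q_k\le e^{-M}$. Suppose instead that $t$ is waiting or that $p_t\le b_k+w/2$. Then $D_k$ and $G(b_k+w)$ are closed at all non-early times up to $t$. So
$$\sum_{t'<t}\eta_{t'}\big|V_{t'}(D_k)-V_{t'}(G(b_k+w))\big|\le2\kappa\varepsilon mS^e+e^{-M}S_t.$$
By (2), the quantity $2\theta_{E_k}$ satisfies (8) with $z=b_k-w$ and error at most $3M\nu S_t+2\kappa\varepsilon mS^e$.

By (7), the last term is at most $8\varepsilon m\,\kappa B_t$ at waiting times and at most $8\varepsilon m\,\kappa B$ at running times. As $\varepsilon m=o(w/M)$, the margins obtained for gates shrink by at most half. Thus $\theta_{E_k}\le-M$ if $t$ is waiting or $p_t<b_k-2w$. If $|p_t-b_k|\le w/2$, then $\theta_{E_k}\ge M$ while $D_k$ is closed. This proves item 3. ∎

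### A.2 Proof of Theorem 5.1

**Completeness.** Algorithm 1 reaches $a_*$ at time $t_*=n+r+2$, with $S_{t_*}\le MK$. Work on $\mathcal G$ and fix a register $R$. The update at time 0 changes $\theta_R$ by $O(M^{-6})\nu K$. For $1\le t<t_*$, Lemma A.2, (3) and (N2) give
$$\hat g_R\le2\beta\nu+\zeta_R .$$
By (N3), $\zeta_R=0$ except when $R$ is a coin and the run is at the centre of its block.

At least one of these times has $\hat g_R\le-\nu/20$ and $\eta_t\ge K/2$. Indeed, if $C_R$ contains a true literal $\ell$, take the visit to its centre, where $W_\ell\ge1/2$ and $\zeta_R=0$. Otherwise $R=R_i$ is a coin with $x_i=1$. Then $i\in A_k$, and we take the visit to $b_k$.

It remains to bound the noise at $b_k$ for a coin $R_i$ with $x_i=0$, since there $\zeta_{R_i}$ may be positive and as large as $2M\nu$. This is where we fix one remaining detail of the construction: **at coin registers, the transition probability attached to the literal $\neg x_i$ is multiplied by $8M$.** Thus, for coins, the term $-\nu W_{\neg x_i}$ of (3) is to be read as $-8M\nu W_{\neg x_i}$. The probabilities still sum to less than one. At every register the coefficients of the literal pulses still sum to $O(M\nu)$, which is the only upper bound on them used in Lemma A.2 and below. The visit to $\neg x_i$ now has $\hat g_{R_i}\le-4M\nu+2\beta\nu$ and a step of at least $0.9K$. The visit to $b_k$ has $\hat g_{R_i}\le2M\nu+2\beta\nu$ and a step of at most $1.1K$. Their joint contribution is at most $-M\nu K$.

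In all cases,
$$\theta_R(t_*)\le-\frac{\nu K}{40}+O\Big(\frac{\nu K}M\Big)\le-\frac L{160}\le-M.$$

At time $t_*$ we have $W_*\ge1/2$, so (4) gives $Y\ge\alpha/9$. Therefore
$$\frac{\chi Y}{2M}\ge\frac{L^{-5}M^{-7}}{72}\ge3\xi .$$
Induction in (5) gives $y_k\ge0$ and $g_{u_k}\ge2\xi$ for all $k\ge1$, and so $\hat g_{u_k}\ge\xi$. Before the last update $|\theta_{u_k}|\le6MK=3ML^8$, and that update adds at least $L^9$. Hence $\theta_{u_k}\ge M$ for all $k\ge1$, and (6) gives $j\ge1-O(1/M)$.

For the size of $A_k$, condition on a history that reaches $b_k$ and has satisfied (N1) so far. Then $q_k\ge1/2$. The variables $\zeta_{R_i}$, $i\in I_k$, are independent. Each is $\nu^2$ times a sum of $2N$ independent symmetric variables in $\{-1,0,1\}$, nonzero with probability $q_k/4$. Its standard deviation is at least $\nu/2$, so the Berry–Esseen theorem gives $\Pr(\zeta_{R_i}\le-\nu/10)\ge1/3$. By Hoeffding's inequality, this happens for at least $\lambda/4$ indices, except with probability $e^{-\lambda/72}$. On $\mathcal G$ these indices belong to $A_k$, because $\hat g_{R_i}\le2\beta\nu+\zeta_{R_i}$.

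**Soundness.** Work on $\mathcal G$. First, *every fired literal is true in the decoded assignment*. For $\neg x_i$ this is the definition. If $x_i$, with centre $a$, is fired at time $t$, then $p_t\le a+2w$ and $p_{t+1}\ge a+8w$. So the window $[a+3w,a+7w]$ of $\neg x_i$ is never visited.

Call $t<T$ an *alarm* if $\chi Y_t/(2M)>\xi/2$, that is, if $Y_t>M^2L^{-5}$.

*Step 1: without an alarm, the return stays small.* In this case (5) gives
$$g_{u_k}\le y_{k-1}^+-\xi/2,\qquad y_k^+\le\sigma(\theta_{u_k})\,y_{k-1}^+ ,$$
where $y^+=\max(y,0)$. We claim that $\theta_{u_k}(t)\le0$ for all $k>tM$. This holds at $t=0$. If it holds at $t$, then $y_k^+\le2^{-M}$ for $k\ge(t+1)M$. Hence $\hat g_{u_k}\le2^{-M}-\xi/2+M\nu<0$ for $k>(t+1)M$, and the claim holds at $t+1$. By (6), $j(\theta_t)\le(TM+1)/L+O(1/M)=O(1/M)$ for all $t\le T$.

*Step 2: at an alarm, all register parameters are negative.* At an early time, (4) and Lemma A.2 give $Y\le-\kappa/4+O(\alpha M^9)<0$. At any other time $g_R=\alpha W_*+O(M\nu)$, so
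$$Y\le\alpha W_*\Big(\frac14-\sum_R\sigma(\theta_R)\Big)+O(M^2L^{-7}).$$
At an alarm $t$, the first term exceeds $L^{-5}$. Since $W_*\ge-e^{-M/2}$, this forces $W_*>e^{-M/2}$ and $\sum_R\sigma(\theta_R)<1/4$. Thus $t$ is running, $S_t\ge(a_*-2w)K\ge K$, and $\theta_R(t)<0$ for every register.

*Step 3: a negative parameter requires a firing.* Let $t$ be an alarm, and let $R$ be a register none of whose literals is fired before $t$. We bound $\theta_R(t)$ from below.

The early updates contribute $O(M^{-6})\nu K$ in absolute value. The other steps before $t$ sum to at least $S_t/2$. At each of them, (3), (N2) and Lemma A.2 give
$$\hat g_R\ge\beta\nu-\kappa M\nu-O(Mw)\nu-\alpha e^{-M/2}+\zeta_R=\big(\beta-O(M^{-3})\big)\nu+\zeta_R,$$
with a further loss, inside the window of a literal of $C_R$, of at most twice the coefficient of its pulse.

The steps taken in one window without firing it sum to at most $14wK$, because the window has width $4w$ and each such step is shorter than $10wK$. The further losses therefore total $O(Mw)\nu K$.

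If $R$ is a coin of block $k$, then $\zeta_R=0$ at non-early times outside the window of $b_k$. The non-firing steps inside that window contribute at least $-28Mw\nu K$ through $\zeta_R$. Altogether,
$$\theta_R(t)\ge\big(\beta/2-O(M^{-3})\big)\nu S_t+\eta_{\tau_k}\zeta_R(\tau_k),$$
where the last term is present only if $R$ is a coin of block $k$ and some $\tau_k<t$ fires $b_k$. The first term is positive and $\theta_R(t)<0$. So the last term is present and negative.

Consequently, if there is an alarm, every clause of $\varphi$ has a fired literal and is satisfied. If $i\in I_k$ and $x_i=1$, then $\neg x_i$ is not fired, and Step 3 applied to $R_i$ gives the remaining assertion. ∎

### A.3 Proof of Theorem 4.2

Choose $c$ with $c+8\ge9/\delta$. Then $n+r+3\le M\le H^\delta$ and $H^{1-\delta}\le2M^{c-1}\le T$. By (6), $\sup_\theta j=1+O(1/M)$.

**Item 1.** Given $\Phi$, take the protocol of Fact 3.1, with $\lambda$ the maximum of its length and a large constant. Let $\varphi$ be the standard CNF encoding of a circuit that checks that the transcript is accepted and that each challenge has at least $\lambda/4$ ones. Its variables are the transcript bits in chronological order, followed by the auxiliary variables. The blocks are the challenges. We can take $M\ge\lambda$ polynomial in $\lambda$, so the reduction runs in polynomial time.

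Suppose $\Phi$ is true. In Algorithm 1, choose the messages as the honest prover does, set block $k$ to the indicator of $A_k$, and evaluate the circuit to set the auxiliary variables. If $|A_k|\ge\lambda/4$ for all $k$, this assignment satisfies $\varphi$. By Theorem 5.1, the return is $1-O(1/M)$ except with probability $2^{-M}+re^{-\lambda/72}$. As $|j|\le3$, the instance is fast.

Suppose $\Phi$ is false, and fix any meta-policy, a block $k$ and a time $t<T$. The history before batch $t$ determines whether $t$ is in the window of $b_k$. If it is, that history also determines the decoded values of all variables preceding $I_k$, since their windows have been passed. It therefore determines the at most $d$ exceptional challenges of round $k$.

Given this history, the variables $\zeta_{R_i}(t)$, $i\in I_k$, are independent and symmetric. Consider the event that some exceptional challenge with at least $\lambda/4$ ones has $\zeta_{R_i}(t)<0$ on its whole support. Its conditional probability is at most $d\,2^{-\lambda/4}$.

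By Fact 3.1, the second alternative of soundness implies this event for some pair $(k,t)$. Hence, for all $t\le T$,
$$\mathbb E\,j(\theta_t)\le O(1/M)+3\big(2^{-M}+rTd\,2^{-\lambda/4}\big)\le\delta,$$
and the instance is slow.

**Item 2.** Apply the construction to an arbitrary CNF formula, with $r=0$. By Theorem 5.1, the instance is fast if the formula is satisfiable and slow otherwise.

**Item 3.** Let $v(\mathbf b)$ be the update direction, plain or normalized, computed from a batch $\mathbf b$. Given $\mathbf b$, it does not depend on $\theta$, and $\|v\|_\infty\le2H$. The optimal value is $U_0(0)$, where
$$U_T=j,\qquad U_t(\theta)=\sum_{\mathbf b}\Pr\nolimits_\theta(\mathbf b)\max_{0\le h\le h_{\max}}U_{t+1}\big(\theta+h\,v(\mathbf b)\big).$$

A batch involves at most $2|\mathcal S|NH$ action draws, and $\sigma$ is $\frac14$-Lipschitz. By coupling, the laws of a batch under $\theta$ and $\theta'$ are within $|\mathcal S|NH\|\theta-\theta'\|_\infty/2$ in total variation. Since $|U_t|\le H$, each level of the recursion adds at most $|\mathcal S|NH^2$ to the Lipschitz constant. Similarly, $j$ is $H^2$-Lipschitz.

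All the $U_t$ thus have polynomial Lipschitz constants. Restricting $h$ and $\theta$ to grids of inverse-polynomial mesh changes $U_0(0)$ by at most $1/(2k)$. The resulting recursion has depth $T$. Each level enumerates batches and grid points, which have polynomial descriptions, and computes with polynomially many bits. Depth-first evaluation takes polynomial space. ∎

### A.4 Proof of Proposition 4.3

Since $\|\hat g\|_\infty\le2H$, we have $\|\theta_t\|_\infty/\eta_t\le4H/\Gamma$. So $\theta_{t+1}/\eta_t$ is within $\Delta'=\Delta+4H/\Gamma$ of $g(\theta_t)$. At a state $s$, the new policy loses against the greedy action at most
$$|g_s|\,\sigma\big(-\eta_t(|g_s|-\Delta')\big)\le\Delta'+1/\Gamma=:l .$$

Let $\mathcal T$ be the Bellman optimality operator and $\mathcal T_{t+1}$ the operator of the new policy. Then $\mathcal T_{t+1}V_t\ge\mathcal TV_t-l\ge V_t-l$. Iterating $\mathcal T_{t+1}$ gives $V_{t+1}\ge V_t-Hl$, and therefore
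$$V_{t+1}=\mathcal T_{t+1}V_{t+1}\ge\mathcal TV_t-(H+1)l .$$
As $\mathcal T^HV_0$ is the optimal value function, $V_H$ is within $H(H+1)l$ of it. ∎

### A.5 Proofs for Section 6

We keep $c$ as in A.3.

**Proof of Theorem 6.1.** Use one block, and let $\varphi$ encode that it has at least $\lambda/4$ ones. Setting the block to the indicator of $A_1$ shows that the instance is fast.

Now fix a schedule. Rollouts from the source stay in the source, so its parameters evolve autonomously. The positions, the decoded assignment and the firing time $\tau_1$ are thus functions of the rollouts started in the source. Condition on all those rollouts. Given also the history before $\tau_1$, the variables $\zeta_{R_i}(\tau_1)$ remain independent and symmetric. The second alternative of soundness requires a prescribed set of at least $\lambda/4$ of them to be negative. This has probability at most $2^{-\lambda/4}$, so $\mathbb E\,j(\theta_t)\le\delta$ for large $\lambda$. ∎

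The last two proofs use the following observation. When the steps are rationals of polynomial length, $\theta_t$, $S_t$ and $B_t$ can be computed from the steps and batches to exponential accuracy in polynomial time. A run can therefore be simulated in polynomial time, with exponentially small error in total variation.

**Proof of Theorem 6.2.** Suppose that $P$ exists. Given $\Phi$, Arthur builds the instance of A.3. Merlin sends a controller of size at most $P(|\mathcal I|)$ and a time $t\le H^{1-\delta}$. Arthur estimates $\mathbb E\,j(\theta_t)$ within $1/10$ by repeated simulation, and accepts if the estimate exceeds $3/8$. If $\Phi$ is true, some message gives expectation at least $1/2$. If it is false, every message gives at most $\delta<1/4$. Hence PSPACE $\subseteq$ MA. ∎

**Proof of Theorem 6.3.** By [23], one-way functions yield a signature scheme for messages in $\{0,1\}^\lambda$, with deterministic verification, that is unforgeable under adaptive chosen-message attacks. Generate a key pair. Let $\varphi$ encode verification under the public key, with the message in $x_1,\dots,x_\lambda$, and take $r=0$.

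Add registers for both unit clauses $\{x_i\}$ and $\{\neg x_i\}$, for each $i\le\lambda$. In context $\omega$, *disable* the one that is false when $x_i=\omega_i$, by changing its reward from $\beta\nu$ to $-\beta\nu$. The rewards are affine in $\omega$. A trajectory visits at most one register, so returns in two contexts differ by at most $2\beta\nu\le H^{-7}$. This proves item 1.

Theorem 5.1 remains valid for the formula made of the clauses that are not disabled. For completeness, a disabled register has $\hat g_R\le-\beta\nu/2$ at all times $1\le t<t_*$. By item 4 of Lemma A.2, it ends with $\theta_R(t_*)\le-\beta\nu K/4\le-M$. For soundness, Steps 1 and 2 are unchanged, and Step 3 is applied to the other registers. The expert signs $\omega$ and runs Algorithm 1 on the resulting assignment, which proves item 2.

Suppose a learner violates item 3 for infinitely many $\lambda$. Since $|j|\le3$, its run on the fresh context satisfies $\mathcal G$ and contains an alarm with probability at least $\delta/4$. We build a forger. Given the public key, it constructs the contextual MDP, imitates the expert through the signing oracle, and simulates the learner on a fresh $\omega$.

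By Step 3 of soundness, after an alarm *any* assignment that makes all fired literals true contains a valid signature of $\omega$. To find one, the forger tries each candidate for the first running time and computes the positions within $w/4$. For each variable with centre $a$, it sets $x_i=0$ exactly when a computed position is within $5w/2$ of $a+5w$.

For the correct candidate, all fired literals become true. Firing $\neg x_i$ requires a position in $[a+3w,a+7w]$, while firing $x_i$ leaves none in $(a+2w,a+8w)$. The forger outputs any signature that verifies. The fresh $\omega$ was queried earlier with exponentially small probability, so this contradicts unforgeability. ∎
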